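# THE TOTAL COST OF INNER-OUTER ITERATIONS FOR LINEAR SYSTEMS WITH A MATRIX FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear system $(B+f(Q))x=b$, such as the overlap equation of lattice quantum chromodynamics, every product with the coefficient matrix is approximated by an inner iteration with $Q$. We determine how many products with $Q$ are needed in total to reach a residual $\varepsilon=e^{-L}$. We count in exact arithmetic and in the worst case over all dimensions and all Hermitian $Q$ with spectrum in a given union of intervals. The known Hermitian matrix $B$ has two distinct eigenvalues, both outside the convex hull of the values of $-f$. If $f$ has a multivalued analytic continuation, as the sign function, square root and logarithm do, the answer is $\Theta(L\log L)$. The lower bound holds for all adaptive and randomized methods, so none of them converges linearly in total work on this class. For the overlap equation with mass parameter $m\le1$, kernel condition number $\kappa\ge2$ and $\varepsilon$ below a fixed power of $m/\kappa$, the cost lies between constant multiples of $\kappa L/m+L\log L$ and $\kappa L/m+\kappa L\log L$.

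## 1. Introduction

In many linear systems the coefficient matrix can only be applied by running a second iteration. A prominent example is the overlap equation of lattice quantum chromodynamics [12],

$$
(r\Gamma_5+\operatorname{sign}(Q))\,x=b,\qquad r=1+m>1. \tag{1.1}
$$

Here $\Gamma_5$ is a known Hermitian involution, and $Q$ is Hermitian with condition number at most $\kappa$. An outer method treats (1.1), and an inner method applies $\operatorname{sign}(Q)$ to accuracy $\eta$ with about $\kappa\log(1/\eta)$ products with $Q$. The quantity that one wants to minimize is the total number of these products.

This equation motivated the analysis of inexact Krylov subspace methods by van den Eshof and Sleijpen [17]. Their work, like that of Simoncini and Szyld [15], explains the relaxation rule of Bouras and Frayssé [1], in which step $j$ uses the accuracy $\eta_j\approx\varepsilon/\|r_j\|$. Write $L=\log(1/\varepsilon)$. If the outer residuals decay like $e^{-mj}$, relaxation halves the total work, which remains of order $\kappa L^2/m$.

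Larger savings come from using an inaccurate solver as a preconditioner [8, 18]. Cundy et al. [4] report gains of a factor of three to four for the overlap operator. If the preconditioner reduces the residual by a factor $\rho$, a rough count gives

$$
\kappa m^{-1}L\log\frac1{m\rho}+\frac{\kappa L^2}{\log(1/\rho)}
$$

products. These results compare particular schemes. They leave open how far the work can be reduced, in particular by a method that abandons the separation into inner and outer iterations. For a system $Qx=b$ the work is proportional to $L$, and one might hope for the same here.

We show that this is impossible. For fixed $\kappa$ and $m$, the worst-case cost of (1.1), over all dimensions and for methods that access $Q$ through products, is $\Theta(L\log L)$. The same holds for a class of systems $(B+f(Q))x=b$ with multivalued $f$, including positive definite ones. For (1.1) we also determine the cost when the mass is small and the accuracy is high enough. It is $\Theta(\kappa L/m)$, without a logarithmic factor for the inner accuracy. The precise statements are Theorems 2.1 and 2.2.

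Lower bounds on the number of matrix-vector products go back to Nemirovsky and Yudin [11]. For randomized methods, Chewi et al. [3] introduced a reduction to block Krylov methods. Sharp bounds for linear systems were then obtained by Dereziński, Epperly and Meyer [5], Shamir [14] and Chen et al. [2]. These Krylov reductions bound the cost by the degree of an approximating polynomial. That approach cannot give our result, because the solution of (1.1) is approximated to accuracy $\varepsilon$ by a polynomial in $Q$ and $\Gamma_5$ of degree $O(L)$; see Section 6.5. The additional factor is the cost of *evaluating* any such polynomial in two noncommuting matrices. We obtain it from an inequality for decreasing sequences of quadratic forms.

Section 2 fixes the model and states the results. Section 3 gives the algorithms. Section 4 reduces arbitrary methods to chains of subspaces, and Sections 5 and 6 bound the length of such chains from below.

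## 2. The problem and its cost

Let $K\subset\mathbb R$ be a finite union of compact intervals of positive length. Let $f$ be real on $K$ and analytic in a complex neighborhood of $K$, which need not be connected. Fix real numbers

$$
\beta_1\ne\beta_2,\qquad -\beta_1,-\beta_2\notin[\min_Kf,\ \max_Kf]. \tag{2.1}
$$

An *instance* $(Q,B,b)$ consists of a Hermitian matrix $Q$ with spectrum in $K$, a Hermitian matrix $B$ with spectrum in $\{\beta_1,\beta_2\}$, and a unit vector $b$. The dimension is arbitrary. We put

$$
A=B+f(Q).
$$

Condition (2.1) bounds $\|A^{-1}\|$ uniformly. If $\beta_1+f$ and $\beta_2+f$ have the same sign, then $A$ is uniformly definite. Otherwise, let $\Sigma$ act as the sign of $\beta_i+f$ on the eigenspace of $B$ for $\beta_i$. Then $\Sigma A+A\Sigma$ is block diagonal and uniformly positive definite.

A *method* knows all data except $Q$. It chooses vectors $v_1,\dots,v_N$ one after another, receives $Qv_t$ after choosing $v_t$, and returns a vector $y$. Its choices are arbitrary measurable functions of what it has seen and of a random seed. Arithmetic is exact and is not counted. Let $N(\varepsilon)$ be the least $N$ for which some method achieves

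$$
\|b-Ay\|\le\varepsilon
$$

with probability at least $2/3$ on every instance. Throughout, $L=\log(1/\varepsilon)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

We call $f$ *multivalued* if it can be continued analytically along two paths that start in $K$ and end at the same point of $\mathbb C$, with different results. The sign function is multivalued if $K$ meets both half-lines, since its two branches continue to $1$ and $-1$. So are the logarithm and nonintegral powers for $K\subset(0,\infty)$.

**THEOREM 2.1.** *Fix $K$, $f$, $\beta_1$ and $\beta_2$ as above, and let $\varepsilon\to0$.*

1. *For every $f$, we have $N(\varepsilon)=O(L\log L)$.*
2. *If $f$ is multivalued, then $N(\varepsilon)=\Theta(L\log L)$.*
3. *If $f$ is the restriction of a rational function, then $N(\varepsilon)=O(L)$.*

The overlap equation is the case $f=\operatorname{sign}$, $B=r\Gamma_5$ and $K=\{\lambda\in\mathbb R:1/\kappa\le|\lambda|\le1\}$.

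**THEOREM 2.2.** *There is an absolute constant $C$ such that, for $\kappa\ge2$, $0<m\le1$ and $\varepsilon\le(m/\kappa)^C$, the cost of the overlap equation satisfies*

$$
\frac1C\Big(\frac{\kappa L}{m}+L\log L\Big)\le N(\varepsilon)\le C\Big(\frac{\kappa L}{m}+\kappa L\log L\Big).
$$

The two bounds agree up to a constant when $\kappa$ is bounded. They also agree, for every $\kappa$, when $m\log L\le1$. At $\varepsilon=10^{-16}$ this last condition allows $m$ up to $0.27$. All upper bounds are attained by deterministic linear iterations.

## 3. Nested iterations

### 3.1. A cascade of refinements

We first nest iterative refinement recursively, doubling the precision at each level. This is the binary cascade of Kiełbasiński [9] for variable precision arithmetic. We include the cost estimate in the form that we need.

**LEMMA 3.1.** *Let $\|A^{-1}\|\le1/\mu$ with $0<\mu\le1$. Suppose that for each $0<\eta<1/2$ a matrix $A_\eta$ with $\|A-A_\eta\|\le\eta$ can be applied with at most $\kappa'\log(1/\eta)$ products. Suppose also that a matrix $S_0$ with $\|I-AS_0\|\le\mu/9$ can be applied with $N_0$ products. Then a residual $\varepsilon\le\mu/3$ can be reached with at most*

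$$
\frac{2L}{\log(3/\mu)}\,N_0+4\kappa'L\log_2(2L)
$$

*products.*

*Proof.* Put $\rho_k=\frac13(\mu/3)^{2^k}$ and $\eta_k=\mu\rho_k^2$, and define

$$
S_{k+1}=S_k+S_k(I-A_{\eta_k}S_k).
$$

Then

$$
I-AS_{k+1}=(I-AS_k)^2+AS_k(A_{\eta_k}-A)S_k .
$$

If $\|I-AS_k\|\le\rho_k$, the right-hand side has norm at most $\rho_k^2+(1+\rho_k)^2\eta_k/\mu\le3\rho_k^2=\rho_{k+1}$. So $\|I-AS_k\|\le\rho_k$ for all $k$.

One application of $S_{k+1}$ uses two of $S_k$ and one of $A_{\eta_k}$. Since $\log(1/\eta_k)\le4\cdot2^k\log(3/\mu)$, the cost of $S_k$ is at most

$$
2^k\big(N_0+2\kappa'k\log(3/\mu)\big).
$$

The least $k$ with $2^k\log(3/\mu)\ge L$ satisfies $\rho_k\le\varepsilon$ and $2^k\log(3/\mu)\le2L$. ∎

*Proof of parts 1 and 3 of Theorem 2.1.* By the Bernstein–Walsh theorem [13], real polynomials $p$ of degree $O(\log(1/\eta))$ approximate $f$ on $K$ to accuracy $\eta$. Take $A_\eta=B+p(Q)$. For small fixed $\eta$, the spectrum of $A_\eta$ lies in a fixed compact subset of $\mathbb R\setminus\{0\}$. A fixed polynomial in $A_\eta$ therefore serves as $S_0$, and Lemma 3.1 gives part 1.

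If $f=p/q$, where $q$ has no zeros on $K$, substitute $x=q(Q)z$. The matrix $Aq(Q)=Bq(Q)+p(Q)$ and its inverse are uniformly bounded. This matrix and its adjoint can be applied with $O(1)$ products. Richardson iteration on the normal equations gives part 3. ∎

### 3.2. Richardson iteration at several rates

For the overlap equation, a perturbation of size $m$ can make $A$ singular. A fixed inner accuracy therefore costs about $\kappa\log(1/m)$ products per outer step. We avoid the logarithm by splitting the sign function into corrections of decreasing size. Small corrections are evaluated rarely and extrapolated in between, as in multirate time stepping [6]. All constants in this subsection are absolute.

**LEMMA 3.2.** *For the overlap equation with $\kappa\ge2$ and $0<m\le1$, a matrix $S_0$ with $\|I-AS_0\|\le m/9$ can be applied with $O(\kappa m^{-1}\log(3/m))$ products.*

*Proof.* Given a right-hand side $v$, put $W=-\Gamma_5\operatorname{sign}(Q)/r$ and $a=\Gamma_5v/r$. The system $Ax=v$ is equivalent to $(I-W)x=a$, and the two systems have the same relative residuals.

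For $0<\eta<1/2$ there is a real polynomial of degree $O(\kappa\log(1/\eta))$ within $\eta$ of the sign function on $K$ [7, Lemma 25]. Hence there are matrices $W_\ell$, each costing $O(\kappa(\ell+1))$ products, such that

$$
\|W-W_\ell\|\le\tfrac1{50}16^{-\ell}.
$$

The differences $D_\ell=W_\ell-W_{\ell-1}$ satisfy $\|D_\ell\|\le\frac{17}{50}16^{-\ell}$. Let $q=\lceil\log_2(1/m)\rceil$. Starting from $x_t=0$ for $t\le0$, iterate

$$
x_{t+1}=\frac12\Big(x_t+a+W_0x_t+\sum_{\ell=1}^qD_\ell\,\tilde x_t^{(\ell)}\Big), \tag{3.1}
$$

where

$$
\tilde x_t^{(\ell)}=x_\tau+(t-\tau)(x_\tau-x_{\tau-1}),\qquad \tau=2^\ell\lfloor t/2^\ell\rfloor .
$$

The matrix $D_\ell$ is applied to two vectors once every $2^\ell$ steps. Since $\sum_\ell(\ell+1)2^{-\ell}<\infty$, the first $n$ steps cost $O(\kappa n)$ products.

We have $\|W_q\|\le1-m/3$. Thus $x_*=(I-W_q)^{-1}a$ satisfies $\|x_*\|\le3\|a\|/m$. For $t\ge0$, define

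$$
y_t=x_t-x_*,\qquad d_t=x_t-2x_{t-1}+x_{t-2},\qquad e_t=\sum_{\ell=1}^qD_\ell(\tilde x_t^{(\ell)}-x_t).
$$

With $M=(I+W_q)/2$, equation (3.1) becomes $y_{t+1}=My_t+e_t/2$. We measure sequences by

$$
\|u\|_R^2=\sum_{t=0}^nR^{2t}\|u_t\|^2,\qquad R^2=1+m/8,
$$

and bound $e$ and $d$ in terms of each other. This is a small-gain argument.

First, $x_t-\tilde x_t^{(\ell)}=\sum_{s=\tau+1}^t(t-s+1)d_s$. Since $R^{2^q}\le\exp(1/8)$, it follows that

$$
\|e\|_R\le\sum_{\ell=1}^q\|D_\ell\|\,4^\ell R^{2^\ell}\|d\|_R\le\tfrac16\|d\|_R. \tag{3.2}
$$

Second, for $|\zeta|\le R$ the identity $|2-\zeta|^2=2|1-\zeta|^2+2-|\zeta|^2$ gives

$$
|2-\zeta|^2-|\zeta|^2\|W_q\|^2\ge2|1-\zeta|^2+m/4 .
$$

As $2(I-\zeta M)=(2-\zeta)I-\zeta W_q$ and $|2-\zeta|+|\zeta|\le5$, we obtain

$$
\|(I-\zeta M)^{-1}\|\le\frac{10}{2|1-\zeta|^2+m/4}. \tag{3.3}
$$

Replace $e_t$ by zero for $t>n$, which does not affect the first $n$ iterates. The generating functions then satisfy

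$$
\hat y=(I-\zeta M)^{-1}(\tfrac12\zeta\hat e-x_*),\qquad \hat d=(1-\zeta)^2\hat y+(1-\zeta)x_* .
$$

Parseval's identity on $|\zeta|=R$ and (3.3) give

$$
\|d\|_R\le3\|e\|_R+8\|x_*\|,\qquad \|y\|_R\le\frac{40}m\Big(\frac R2\|e\|_R+\|x_*\|\Big).
$$

Together with (3.2), these imply $\|e\|_R\le3\|x_*\|$ and $\|y\|_R\le360\|a\|/m^2$. Consequently,

$$
\|a-(I-W)x_n\|\le\|(W-W_q)x_*\|+2\|y_n\|\le\Big(\frac{3m^3}{50}+\frac{720}{m^2}R^{-n}\Big)\|a\| .
$$

This is at most $m\|a\|/9$ for some $n=O(m^{-1}\log(3/m))$. Put $S_0v=x_n$. ∎

Lemma 3.2 and Lemma 3.1, with $\mu=m$ and $\kappa'=O(\kappa)$, prove the upper bound in Theorem 2.2.

## 4. From methods to chains of subspaces

A *chain of length $N$* for $(Q,B,b)$ is a sequence of subspaces

$$
\mathcal V_0=\operatorname{span}\{b,Bb\},\qquad \mathcal V_t=\mathcal V_{t-1}+\operatorname{span}\{Qu_t,BQu_t\},\quad u_t\in\mathcal V_{t-1},
$$

for $t=1,\dots,N$. Each $\mathcal V_t$ is invariant under $B$, since $B$ satisfies a quadratic equation.

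The next lemma uses the random rotation argument familiar from [3, 5, 14]. It differs from a block Krylov reduction in that it retains the number of products, and not only the degree.

**LEMMA 4.1.** *Let $N=N(\varepsilon)$. Let $(Q,B,b)$ satisfy the conditions of an instance on a Hilbert space, possibly of infinite dimension. Then there are a chain of length $N$ and a vector $y\in\mathcal V_N$ with $\|b-Ay\|\le2\varepsilon$.*

*Proof.* We first pass to finite dimension. Apply to $b$ all words in $B$, $Q$ and $f(Q)$ with at most $N+1$ letters other than $B$. The resulting vectors span a finite-dimensional $B$-invariant space $\mathcal X$.

Compress the spectral measure of $Q$ to $\mathcal X$. There is a finitely supported positive matrix measure $\sum_iM_i\delta_{\lambda_i}$ on $K$ with the same integrals of $1,\lambda,\lambda^2,f,f^2$. This follows from Carathéodory's theorem, applied to the compact set of tuples $(M,\lambda M,\lambda^2M,f(\lambda)M,f(\lambda)^2M)$ with $\lambda\in K$, $M\ge0$ and $\operatorname{tr}M=1$.

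The map $\iota v=(M_i^{1/2}v)_i$ is an isometry from $\mathcal X$ into $\bigoplus_i\mathcal X$. Put $Q'=\bigoplus_i\lambda_iI$. Expanding the squared norm of the difference shows that $Q'\iota v=\iota Qv$ whenever $v,Qv\in\mathcal X$. The same holds for $f(Q')$ and $f(Q)$. Let $B'$ equal $\iota B\iota^*$ on $\iota\mathcal X$ and $\beta_1I$ on its orthogonal complement. Every chain of length $N$ for $(Q',B',\iota b)$ is the image under $\iota$ of a chain for $(Q,B,b)$, and residual norms are preserved. We may therefore assume that the dimension $n$ is finite.

Consider $\mathbf Q=Q\otimes I_k$, $\mathbf B=B\otimes I_k$ and $\mathbf b=b\otimes e_1$. Let $U$ be Haar distributed on the group of unitaries that commute with $\mathbf B$ and fix $\mathbf b$. Run the method on $(U^*\mathbf QU,\mathbf B,\mathbf b)$. Fix a seed for which it succeeds with probability at least $2/3$ over $U$. Denote its queries by $v_1,\dots,v_N$ and its output by $v_{N+1}$.

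Let $\mathcal Z_t$ be the smallest $\mathbf B$-invariant space containing $\mathbf b$ and the first $t$ queries and answers. We reveal $U$ on these spaces successively. Each step reveals the action of $U$ or $U^*$ on vectors that are already determined. Hence $U$ stays uniformly distributed among the admissible extensions of its revealed part.

In particular, consider the component of $v_{t+1}$ that is orthogonal to $\mathcal Z_t$ and lies in the $i$th eigenspace of $\mathbf B$. If it is nonzero, its image has a uniformly distributed direction in the part of that eigenspace orthogonal to $U\mathcal Z_t$. We may generate this direction by projecting a fresh standard Gaussian vector $g_{t+1,i}$ of the eigenspace. Then

$$
Uv_{t+1}\in U\mathcal Z_t+\operatorname{span}\{g_{t+1,1},g_{t+1,2}\}. \tag{4.1}
$$

In an eigenbasis of $B$, the vectors $g_{t,i}$ consist of $(N+1)n$ independent Gaussian vectors of $\mathbb C^k$. The projection of $e_1$ onto their span has expected squared norm at most $(N+1)n/k$. For large $k$ there is therefore an outcome in which the method succeeds and some $\phi\in\mathbb C^k$ is orthogonal to all of them, with $\phi^*e_1=1$ and $\|\phi\|\le2$.

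The map $\Pi=I\otimes\phi^*$ annihilates every $g_{t,i}$ and satisfies

$$
\Pi\mathbf Q=Q\Pi,\qquad \Pi\mathbf B=B\Pi,\qquad \Pi\mathbf b=b,\qquad\|\Pi\|\le2 .
$$

By (4.1), the spaces $\mathcal V_t=\Pi U\mathcal Z_t$ form a chain with $u_t=\Pi Uv_t$. The vector $y=\Pi Uv_{N+1}$ lies in $\mathcal V_N$, and its residual is $\Pi U$ times the residual of the method. ∎

## 5. The cost of a small mass

The term $\kappa L/m$ is already needed for a free Wilson–Dirac operator in one dimension. A product with this operator moves information by one lattice site, while the solution decays only at a rate of order $m/\kappa$. All constants in this section are absolute.

**PROPOSITION 5.1.** *Under the assumptions of Theorem 2.2, with $C$ large enough, $N(\varepsilon)\ge\kappa L/(64m)$.*

*Proof.* Work with pairs of $L^2$ functions on the unit circle, with normalized measure. Put $D(z)=\frac12(1+\kappa^{-1})z-\frac12(1-\kappa^{-1})$ and

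$$
Q=\begin{pmatrix}0&\bar D\\ D&0\end{pmatrix},\qquad \Gamma_5=-\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix}.
$$

Then $1/\kappa\le|D|\le1$, and $\operatorname{sign}(Q)$ is obtained by replacing $D$ with $u=D/|D|$.

Let $y$ be given by Lemma 4.1. Its first component $y_1$ is a Laurent polynomial with exponents in $[-N,N]$. The second component of its residual is

$$
F=1+(r-u)y_1 .
$$

Hence $\|F\|\le2\varepsilon\le1$ and $\|y_1\|\le2/m$.

Let $s=\log\frac{\kappa+1}{\kappa-1}$, so that $2/\kappa\le s\le3/\kappa$. The function

$$
u(z)=z\Big(\frac{1-e^{-s}/z}{1-e^{-s}z}\Big)^{1/2}
$$

is analytic for $e^{-s}<|z|<e^s$, and $u(1)=1$. For $0\le t<s$,

$$
u(e^t)^2=e^t\,\frac{\sinh((s+t)/2)}{\sinh((s-t)/2)}\ge\frac{s+t}{s-t}.
$$

Put $\vartheta=(r^2-1)/(r^2+1)$, which satisfies $3m/5\le\vartheta\le\min(m,3/5)$. The last inequality shows that $u(e^{t_0})=r$ for some $t_0\in(0,\vartheta s]$. At this point $F(e^{t_0})=1$.

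Let $t_1=\frac43\vartheta s$. Then $t_1\le\frac45s$ and $m/\kappa\le t_1\le4m/\kappa$. On the circles $|z|=e^{\pm t_1}$ we have $|u|^2\le C\kappa$. The Laurent coefficients of $F$ therefore satisfy both

$$
|F_j|\le2\varepsilon\qquad\text{and}\qquad|F_j|\le C\frac\kappa m\,e^{(N-|j|)t_1}.
$$

Take the geometric mean of these bounds with weights $1/8$ and $7/8$. Since $t_0\le\frac34t_1$, we find

$$
1=F(e^{t_0})\le C\varepsilon^{1/8}\frac\kappa m\,e^{Nt_1}\sum_je^{-|j|t_1/8}\le C\varepsilon^{1/8}\Big(\frac\kappa m\Big)^2e^{Nt_1}.
$$

If $\varepsilon$ is below a sufficiently high power of $m/\kappa$, this gives $Nt_1\ge L/16$. ∎

## 6. The cost of high accuracy

We now prove the lower bound $L\log L$. We construct an instance whose solution is determined by one vector $\xi$, and we follow how well a chain approximates all the vectors $g(Q)\xi$ at once. If $\xi$ is known to accuracy $\delta$, no normalized $g(Q)\xi$ is known better than $\delta$. On the other hand, for a wide range of $d$, a $d$-dimensional family of these vectors must be known to accuracy roughly $e^{Cd}\delta$. Each scale $d$ thus requires about $d$ products whenever $\log(1/\delta)$ advances by a multiple of $d$. The main point is that different scales cannot share these products.

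### 6.1. Decreasing quadratic forms

**LEMMA 6.1.** *Let $n=8^p$. Let $E_0\ge E_1\ge\dots\ge E_n$ be Hermitian forms on a finite-dimensional inner product space, with*

$$
E_j(g)\ge e^{-j}\|g\|^2\quad\text{for all } g \text{ and } j. \tag{6.1}
$$

*Suppose that for each $\ell=0,\dots,p-1$ there is a subspace of dimension $d_\ell\ge0$ on which*

$$
E_j(g)\le\exp\big(\tfrac12 8^\ell-2-j\big)\,\|g\|^2\quad\text{for all } j. \tag{6.2}
$$

*Then*

$$
\sum_{j=1}^n\operatorname{rank}(E_{j-1}-E_j)\ \ge\ \frac58\,n\sum_{\ell=0}^{p-1}\frac{d_\ell}{8^\ell}.
$$

*Proof.* For $i<j$, write the generalized eigenvalues of the pair $(E_i,E_j)$ as $e^{\sigma_k}$, where $\sigma_k\ge0$. For $s>0$ put

$$
\Psi_s(i,j)=\sum_k\min(\sigma_k/s,\,1).
$$

This quantity is nonincreasing in $s$ and is at most $\operatorname{rank}(E_i-E_j)$.

We first show that

$$
\Psi_s(i,l)\le\Psi_s(i,j)+\Psi_s(j,l)\qquad(i<j<l). \tag{6.3}
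$$

This is a multiplicative analogue of the Rotfel'd–Thompson inequality [16]. For a subspace $Y$, let $\Lambda_{ij}(Y)=\log\det(E_i|_Y)-\log\det(E_j|_Y)$. Since all generalized eigenvalues are at least one, interlacing shows that $\Lambda_{ij}(Y)$ is nondecreasing under inclusion, and that

$$
\sum_k(\sigma_k-s)_+=\max_Y\big(\Lambda_{ij}(Y)-s\dim Y\big).
$$

If $Y_1$ and $Y_2$ attain this maximum for $(i,j)$ and $(j,l)$, then

$$
\Lambda_{il}(Y_1+Y_2)\ge\Lambda_{ij}(Y_1)+\Lambda_{jl}(Y_2),\qquad\dim(Y_1+Y_2)\le\dim Y_1+\dim Y_2 .
$$

So $\sum_k(\sigma_k-s)_+$ is superadditive over adjacent intervals. The sum $\sum_k\sigma_k$ is additive. Their difference is $s\Psi_s$, which proves (6.3).

Next let $j-i=w=8^\ell$. We claim that at least $d_\ell$ of the numbers $\sigma_k$ lie in $[w/2,3w/2]$. Otherwise the subspace in (6.2) contains a unit vector $g$ with no component along the corresponding generalized eigenvectors. Write $g=g_-+g_+$, where $g_-$ belongs to the eigenvalues with $\sigma_k<w/2$ and $g_+$ to those with $\sigma_k>3w/2$. The two parts are orthogonal for both forms. By (6.1) and (6.2),

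$$
\begin{aligned}
e^{-i}\|g_-\|^2&\le E_i(g_-)\le e^{w/2}E_j(g)\le e^{-i-2},\\
e^{-j}\|g_+\|^2&\le E_j(g_+)\le e^{-3w/2}E_i(g)\le e^{-j-2}.
\end{aligned}
$$

Thus $\|g\|\le2/e<1$, a contradiction.

Each $\sigma_k\in[w/2,3w/2]$ contributes $1$ to $\Psi_{w/2}$ and at most $3/8$ to $\Psi_{4w}$. Therefore

$$
\Psi_{4w}(i,j)\le\Psi_{w/2}(i,j)-\tfrac58d_\ell . \tag{6.4}
$$

Finally, divide $[0,n]$ into blocks of length $w=8^\ell$, and let $S_\ell$ be the sum of $\Psi_{w/2}$ over these blocks. By (6.3) and (6.4),

$$
S_{\ell+1}\le S_\ell-\tfrac58\,n\,d_\ell/8^\ell .
$$

Since $S_p\ge0$ and $S_0$ is at most the sum of the ranks, the lemma follows. ∎

### 6.2. An instance on a tree

The following instance is modeled on the Fock space construction of free products [19].

Let $\mathcal F=L^2(K)$, with normalized Lebesgue measure. Let $\mathcal F_0$ be the subspace of functions with mean zero, and let $\mathcal P_t$ be the polynomials of degree at most $t$. Put

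$$
\mathcal E=\mathbb Ce_0\oplus\mathcal F_0\oplus\mathcal F_0^{\otimes2}\oplus\cdots,\qquad \mathcal H=\mathcal F\otimes\mathcal E .
$$

The elements of $\mathcal H$ are $\mathcal E$-valued functions of $\lambda\in K$. We let $Q$ be multiplication by $\lambda$ and take $b=1\otimes e_0$.

Concatenation of tensors is a unitary map $J$ from $\mathcal F_0\otimes\mathcal E$ onto $e_0^\perp\subset\mathcal E$. For $w\in\mathcal F_0\otimes\mathcal E$, let $w^\circ=1\otimes Jw$, a constant function. Then $\mathcal H$ is the orthogonal sum of $\mathbb Cb$, the space of all $w^\circ$, and the space of all $w$.

Choose a real symmetric $2\times2$ matrix $H$ with eigenvalues $\beta_1,\beta_2$ and with $H_{12}\ne0$. Define

$$
Bb=\beta_1b,\qquad Bw^\circ=H_{11}w^\circ+H_{12}w,\qquad Bw=H_{12}w^\circ+H_{22}w .
$$

This operator is self-adjoint with spectrum $\{\beta_1,\beta_2\}$.

For $z\in K$ we use the divided difference

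$$
(T_zv)(\lambda)=\frac{v(\lambda)-v(z)}{\lambda-z},
$$

for both scalar and vector-valued analytic functions.

**LEMMA 6.2.** *Every chain for this instance has the form*

$$
\mathcal V_t=(1\otimes\mathcal E_t)\oplus\mathcal W_t,\qquad\mathcal E_t=\mathbb Ce_0\oplus J\mathcal W_t,
$$

*where $\mathcal W_0=0$ and $\mathcal W_t\subset(\mathcal P_t\cap\mathcal F_0)\otimes\mathcal E_{t-1}$ for $t\ge1$. Moreover, $T_z\mathcal V_t\subset\mathcal V_t$ for every $z\in K$.*

*Proof.* The assertions hold for $t=0$. Assume them for $t-1$. Then $Qu_t\in\mathcal P_t\otimes\mathcal E_{t-1}$. The mean of this function lies in $1\otimes\mathcal E_{t-1}\subset\mathcal V_{t-1}$. Let $w$ be its part with mean zero. Since $H_{12}\ne0$,

$$
\mathcal V_t=\mathcal V_{t-1}+\operatorname{span}\{w,Bw\}=\mathcal V_{t-1}+\operatorname{span}\{w,w^\circ\}.
$$

This gives the stated form, with $\mathcal W_t=\mathcal W_{t-1}+\mathbb Cw$. The operator $T_z$ annihilates constants, and $T_z(Qu_t)=u_t+zT_zu_t\in\mathcal V_{t-1}$. ∎

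### 6.3. The length of an accurate chain

Let $h$ be a multivalued function in the sense of Section 2. Denote its mean by $\bar h$, and put $h_0=h-\bar h$. Choose a real $\theta$ such that $\gamma=|\theta|\,\|h_0\|$ lies in $(0,1)$. The vector $\xi=e_0+\sum_{j\ge1}\theta^jh_0^{\otimes j}\in\mathcal E$ satisfies

$$
\xi=e_0+\theta J(h_0\otimes\xi). \tag{6.5}
$$

We measure the progress of a chain by $\delta_t=\operatorname{dist}(\xi,\mathcal E_t)$. Note that $\delta_0=\gamma\|\xi\|$. Lemma 6.2 and (6.5) give

$$
\delta_t=|\theta|\operatorname{dist}(h_0\otimes\xi,\mathcal W_t),\qquad \delta_{t+1}\ge\gamma\,\delta_t . \tag{6.6}
$$

Since $\mathcal V_t\subset\mathcal F\otimes\mathcal E_t$, we also have

$$
\operatorname{dist}(g\otimes\xi,\mathcal V_t)\ge\delta_t\|g\|\qquad(g\in\mathcal F). \tag{6.7}
$$

**PROPOSITION 6.3.** *There is a constant $c>0$, depending only on $K$ and $h$, with the following property. Let $\gamma\ge\gamma_0>0$, and let $X$ be sufficiently large in terms of $K$, $h$ and $\gamma_0$. Then every chain of length $N$ with $\delta_N\le e^{-X}\delta_0$ satisfies $N\ge cX\log X$.*

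*Proof.* Constants in this proof depend only on $K$ and $h$. We may assume $N\le M=\lceil X^2\rceil$. The inequalities of Markov and Nikolskii [10] give, for $p\in\mathcal P_M$ and $z\in K$,

$$
\|T_zp\|\le CM^2\max_K|p|\le CM^3\|p\| . \tag{6.8}
$$

The same operator bound holds on $\mathcal P_M\otimes\mathcal E$.

Polynomials approximate $h_0$ geometrically in a neighborhood of $K$, and so their derivatives approximate $h_0'$ on $K$. For large $X$ there is therefore a $p\in\mathcal P_M$ with

$$
\|h_0-p\|\le e^{-X},\qquad\|T_z(h_0-p)\|\le e^{-X}\quad(z\in K).
$$

Consider any $t$ with $\delta_t\ge e^{-X}\delta_0$. Then $e^{-X}\|\xi\|\le\delta_t/\gamma$. By (6.6), some $v\in\mathcal V_t$ satisfies $\|p\otimes\xi-v\|\le C\delta_t/\gamma$. Apply $T_z$ and use (6.8). Since $T_zv\in\mathcal V_t$ and $T_zh_0=T_zh$, we get

$$
\operatorname{dist}\big((T_zh)\otimes\xi,\mathcal V_t\big)\le CX^6\delta_t/\gamma .
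$$

Lemma A.1 provides a constant $C_1$ and, for every $d\ge1$, points $z_1,\dots,z_d\in K$ such that $\sum_k|c_k|\le e^{C_1d}\|\sum_kc_kT_{z_k}h\|$. The span $\mathcal G_d$ of these divided differences thus has dimension $d$, and

$$
\operatorname{dist}(g\otimes\xi,\mathcal V_t)\le CX^6\gamma^{-1}e^{C_1d}\,\delta_t\|g\|\qquad(g\in\mathcal G_d). \tag{6.9}
$$

Let $n$ be the largest power of $8$ not exceeding $X$. For $0\le j\le n$, let $t_j$ be the last index with $\delta_{t_j}^2\ge e^{-j}\delta_0^2$. Then $t_j<N$, and (6.6) gives

$$
e^{-j}\le\delta_{t_j}^2/\delta_0^2\le\gamma^{-2}e^{-j}.
$$

On the finite-dimensional space $\mathcal G_1+\dots+\mathcal G_n$, define

$$
E_j(g)=\delta_0^{-2}\operatorname{dist}(g\otimes\xi,\mathcal V_{t_j})^2 .
$$

These forms decrease with $j$, and they satisfy (6.1) by (6.7). Each step of a chain adds at most two dimensions, so

$$
\sum_j\operatorname{rank}(E_{j-1}-E_j)\le2N .
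$$

We may assume $C_1\ge1$. For $\sqrt X\le8^\ell<n$, take $d_\ell=\lfloor8^\ell/(8C_1)\rfloor$, and put $d_\ell=0$ for smaller $\ell$. By (6.9), on $\mathcal G_{d_\ell}$ we have

$$
E_j(g)\le CX^{12}\gamma_0^{-4}\exp\big(\tfrac148^\ell-j\big)\|g\|^2 .
$$

For large $X$ this implies (6.2), and also $d_\ell\ge8^\ell/(16C_1)$. There are at least $\frac12\log_8X-2$ such values of $\ell$, and $n\ge X/8$. Lemma 6.1 now gives $N\ge cX\log X$. ∎

### 6.4. Proofs of the lower bounds

It remains to choose $H$, $h$ and $\theta$ so that an accurate solution forces $\delta_N$ to be small. In both cases below, $w=h_0\otimes\xi$, so that (6.5) reads $1\otimes\xi=b+\theta w^\circ$.

*Completion of the proof of Theorem 2.2.* Build the instance on $K=[-1,-\frac12]\cup[\frac12,1]$, which is admissible for every $\kappa\ge2$. Take

$$
h=h_0=\operatorname{sign},\qquad\beta_1=r,\qquad H=\begin{pmatrix}0&r\\r&0\end{pmatrix},\qquad\theta=-1/r .
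$$

Then $\gamma=1/r\in[\frac12,1)$, and

$$
A(1\otimes\xi)=B(b-w^\circ/r)+w=rb .
$$

So the solution is $(1\otimes\xi)/r$. Lemma 4.1, the bound $\|A^{-1}\|\le1/m$ and (6.7) give a chain of length $N(\varepsilon)$ with $\delta_N\le4\varepsilon/m$. Since $\delta_0\ge\frac12$, we have $\delta_N\le\sqrt\varepsilon\,\delta_0$ whenever $\varepsilon\le(m/2)^6$.

Proposition 6.3 with $X=L/2$ yields $N(\varepsilon)\ge cL\log L$. Both $c$ and the threshold for $L$ are absolute. Together with Proposition 5.1, this proves the lower bound. ∎

*Proof of part 2 of Theorem 2.1.* For real $\omega$ close to $\beta_2$, the function $f+\omega$ has constant sign on $K$. Put

$$
h=\frac1{f+\omega},\qquad\omega'=\omega-1/\bar h .
$$

The function $h$ is multivalued, because the paths of continuation can be moved slightly to avoid the isolated zeros of $f+\omega$. Since $\bar h$ lies between the extreme values of $h$, we have $-\omega'\in[\min_Kf,\max_Kf]$. By (2.1), the product $(\omega'-\beta_1)(\omega'-\beta_2)$ therefore has a fixed sign and stays away from zero.

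For $\omega$ on the appropriate side of $\beta_2$, there is consequently a $\tau>0$ with

$$
\tau^2(\omega'-\beta_1)(\omega'-\beta_2)+(\omega-\beta_1)(\omega-\beta_2)=0, \tag{6.10}
$$

and $\tau\to0$ as $\omega\to\beta_2$. Fix $\omega$ so close to $\beta_2$ that $\theta=\tau/\bar h$ gives $\gamma<1$.

Equation (6.10) says that the vectors $a_i=((\omega'-\beta_i)\tau,\ \omega-\beta_i)^T$, $i=1,2$, are orthogonal. Define $H$ by $Ha_1=\beta_2a_1$ and $Ha_2=\beta_1a_2$. Both entries of $a_1$ are nonzero, so $H_{12}\ne0$. From $a_1-a_2=(\beta_2-\beta_1)(\tau,1)^T$ we obtain

$$
H(\tau,1)^T=(\omega'\tau,\ \omega)^T .
$$

Now $h\otimes\xi=\bar hb+\tau w^\circ+w$ and $fh=1-\omega h$. Hence

$$
\begin{aligned}
B(h\otimes\xi)&=\beta_1\bar h\,b+\omega'\tau\,w^\circ+\omega w,\\
f(Q)(h\otimes\xi)&=-\omega'\bar h\,b-\omega'\tau\,w^\circ-\omega w .
\end{aligned}
$$

Thus $A(h\otimes\xi)=(\beta_1-\omega')\bar h\,b$, and the solution is a fixed nonzero multiple of $h\otimes\xi$. Lemma 4.1 and (6.7) give a chain of length $N(\varepsilon)$ with $\delta_N\le C\varepsilon$. For small $\varepsilon$, Proposition 6.3 applies with $X=L/2$. ∎

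### 6.5. Discussion

Theorem 2.1 limits every strategy for choosing the accuracies $\eta_j$, whatever the outer method. An inexact product of relative accuracy $\eta\le1$, in the sense of [17], can be realized with $O(\log(2/\eta))$ products with $Q$. On a class with multivalued $f$, a solver that is reliable for all such inexact products must therefore have

$$
\sum_j\log(2/\eta_j)\ge cL\log L
$$

in the worst case. Reusing inner Krylov spaces, or merging the two iterations, cannot lower the order of the work. The optimal order is attained by the schedule in Lemma 3.1, which is far from monotone. It uses an accuracy of roughly $\varepsilon^{2^{-j}}$ about $2^j$ times, spread evenly over the run.

The lower bound is not a bound on polynomial degree. Fix $\kappa$ and $m$, and use the notation of Lemma 3.2 to put

$$
W(\zeta)=W_q+\sum_{\ell>q}\zeta^{\ell-q}D_\ell .
$$

For $|\zeta|\le2$ its norm is at most $1-m/4$. Hence $(I-\zeta W(\zeta))^{-1}a$ is analytic and uniformly bounded for $|\zeta|\le1+m/4$, and at $\zeta=1$ it equals the solution. Its $j$th Taylor coefficient is a polynomial in $Q$ and $\Gamma_5$ of degree $O(j)$, applied to $a$. Truncation after $O(L)$ terms gives accuracy $\varepsilon$. Thus $O(L)$ rounds suffice if arbitrarily many products are allowed per round, while the total number of products must be of order $L\log L$.

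## 7. Conclusions and outlook

For the systems of Section 2 with multivalued $f$, the worst-case cost of a residual $\varepsilon$ is $\Theta(\log(1/\varepsilon)\log\log(1/\varepsilon))$ products. This is far below the quadratic cost of relaxing a linearly convergent outer method. It is strictly above the linear cost available for rational $f$. For the overlap equation with $m\log L\le1$, in the accuracy range of Theorem 2.2, the cost is $\Theta(\kappa L/m)$.

These are worst-case statements in unrestricted dimension. The instance of Section 6 is not a four-dimensional lattice operator. Methods that use the entries of $Q$, such as multigrid, lie outside the model. We have not analyzed rounding errors or optimized constants.

One gap remains in Theorem 2.2. When $\kappa$ and $m\log L$ are both large, we do not know how the coefficient of $L\log L$ depends on $\kappa$. Our bounds place it between a constant and a multiple of $\kappa$.

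## Appendix A. A technical result

**LEMMA A.1.** *Let $h$ be multivalued. There is a constant $C_1$ such that, for every $d\ge1$, there are points $z_1,\dots,z_d\in K$ with*

$$
\sum_{k=1}^d|c_k|\le e^{C_1d}\,\Big\|\sum_{k=1}^dc_kT_{z_k}h\Big\|_{L^2(K)}\qquad\text{for all }c_1,\dots,c_d\in\mathbb C .
$$

*Proof.* Fix an interval in $K$ of length $\alpha$, and take points $z_k$ in it with spacing $\alpha/d$. Normalize $\sum_k|c_k|=1$ and put $g=\sum_kc_kT_{z_k}h$. We may assume $\|g\|\le1$.

With $\pi(\lambda)=\prod_k(\lambda-z_k)$, we have $\pi g=qh-p$, where

$$
q=\sum_k\frac{c_k\,\pi}{\lambda-z_k},\qquad p=\sum_k\frac{c_kh(z_k)\,\pi}{\lambda-z_k}.
$$

On any fixed bounded subset of $\mathbb C$, the polynomials $\pi$, $p$ and $q$ are bounded by $e^{Cd}$. Furthermore,

$$
|q(z_k)|=|c_k|\,(\alpha/d)^{d-1}(k-1)!\,(d-k)!\ge|c_k|\Big(\frac\alpha{2e}\Big)^{d-1}.
$$

Therefore

$$
\max_K|q|\ge e^{-Cd}. \tag{A.1}
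$$

Let $h_1$ and $h_2$ be two different continuations of $h$. Choose a closed disc $\Delta$ on which both are analytic and $h_1-h_2$ has no zero. Cover each path of continuation by a fixed finite chain of discs. The first disc contains a compact interval $I\subset K$ of positive length, and the last contains $\Delta$.

The continuation of $F=qh-p$ is bounded by $e^{Cd}$ on these discs. In particular $|F'|\le e^{Cd}$ on $I$. Since $\|F\|_{L^2(I)}\le e^{Cd}\|g\|$, it follows that $\max_I|F|\le e^{Cd}\|g\|^{2/3}$.

Apply the two-constants theorem [13] successively along the discs. This gives a fixed $\vartheta>0$ such that

$$
\max_\Delta|qh_i-p|\le e^{Cd}\|g\|^\vartheta,\qquad i=1,2 .
$$

Subtracting the two functions and dividing by $h_1-h_2$ yields $\max_\Delta|q|\le e^{Cd}\|g\|^\vartheta$. As $\deg q<d$, we also have $\max_K|q|\le e^{Cd}\max_\Delta|q|$. With (A.1), this gives $\|g\|\ge e^{-Cd}$. ∎

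## References

[1] A. Bouras and V. Frayssé, *Inexact matrix-vector products in Krylov methods for solving linear systems: a relaxation strategy*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 660–678.

[2] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[3] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024).

[4] N. Cundy, J. van den Eshof, A. Frommer, S. Krieg, Th. Lippert, and K. Schäfer, *Numerical methods for the QCD overlap operator: III. Nested iterations*, Comput. Phys. Comm., 165 (2005), pp. 221–242.

[5] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842, 2026.

[6] C. W. Gear and D. R. Wells, *Multirate linear multistep methods*, BIT, 24 (1984), pp. 484–502.

[7] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, *Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics*, Proc. STOC 2019; full version arXiv:1806.01838.

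[8] L. Giusti, C. Hoelbling, M. Lüscher, and H. Wittig, *Numerical techniques for lattice QCD in the ε-regime*, Comput. Phys. Comm., 153 (2003), pp. 31–51.

[9] A. Kiełbasiński, *Iterative refinement for linear systems in variable-precision arithmetic*, BIT, 21 (1981), pp. 97–103.

[10] G. V. Milovanović, D. S. Mitrinović, and Th. M. Rassias, *Topics in Polynomials: Extremal Problems, Inequalities, Zeros*, World Scientific, Singapore, 1994.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[12] H. Neuberger, *Exactly massless quarks on the lattice*, Phys. Lett. B, 417 (1998), pp. 141–144.

[13] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[14] O. Shamir, *A simple complexity lower bound for solving Ax = b*, arXiv:2609.10874, 2026.

[15] V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput., 25 (2003), pp. 454–477.

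[16] R. C. Thompson, *Convex and concave functions of singular values of matrix sums*, Pacific J. Math., 66 (1976), pp. 285–290.

[17] J. van den Eshof and G. L. G. Sleijpen, *Inexact Krylov subspace methods for linear systems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 125–153.

[18] J. van den Eshof, G. L. G. Sleijpen, and M. B. van Gijzen, *Relaxation strategies for nested Krylov methods*, J. Comput. Appl. Math., 177 (2005), pp. 347–365.

[19] D. V. Voiculescu, K. J. Dykema, and A. Nica, *Free Random Variables*, American Mathematical Society, Providence, RI, 1992.
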